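# How Many Test Labels Does a Commit Graph Need?

Claude

*Autonomous unpublished manuscript*

### Overfitting Meters under Branching and Merging

## Abstract

The overfitting meter of Hubis, Wu, and Zhang needs fewer test labels when its developers work in isolation. Development teams, however, also merge their work. We ask how many labels a meter needs when the flow of information between submissions is an arbitrary partial order, which we call the *commit graph*.

At any fixed small error tolerance, we answer this question for every commit graph, up to logarithmic factors. The answer is a coloring parameter $\kappa$. A meter planned in polynomial time attains it, and no meter does better, even with randomization and unlimited state. The lower bound extends interactive fingerprinting from chains to arbitrary partial orders, using a hierarchy of maximum flows. We also determine the cost of not declaring the graph in advance: the worst-case number of labels rises from $\tilde\Theta(\kappa)$ to $\tilde\Theta(\kappa^{3/2})$.

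## 1 Introduction

The system `ease.ml/meter` [1] answers each submitted model with a coarse signal of its overfitting. Signals leak information about the test set, so longer histories require more labels. Two of the optimizations in [1] exploit the shape of the history: *multitenancy* separates developers, and *time travel* reverts submissions. Both are explained by analogy with `git`. Neither analysis covers a merge, after which one developer knows what several branches have learned.

**(Motivating Example)** A project has a trunk of $K^2$ commits. Each trunk commit has $K^2-1$ sibling experiments, whose results are collected once every $K$ trunk commits. Drawing a fresh test set at each depth costs about $K^2$ labels. Protecting a single test set with noise also costs about $K^2$. Yet about $K$ labels suffice: use one noise-protected set for the trunk, and one small fresh set for each collection of experiments.

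This raises two questions.

> *(Q1) How many labels does a given commit graph need?*
>
> *(Q2) Does the meter need to know the graph in advance?*

**Technical Challenges and Contributions.** The main difficulty is the lower bound. The standard attack [5, 6] keeps one running score for each data point and discards the point when its score becomes large. On a commit graph there is no common running score, because each developer sees only her own ancestors. A test point can be exposed on one branch and remain useful on another.

**C1.** We answer (Q1) for every graph at fixed tolerance $\epsilon$ (Theorem 1). The attack uses logarithmically many tests at each commit. Together these local tests bound the total use that any meter can make of a test point.

**C2.** We answer (Q2) with matching upper and lower bounds (Theorem 2).

**C3.** For several families we also obtain the optimal dependence on $\epsilon$. For example, the grid $[L]^d$, with fixed $d\ge2$, needs $\tilde\Theta(L\epsilon^{-2+2/d}+\epsilon^{-2})$ labels (Corollary 1).

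**Relationship with Previous Work.** A chain of $T$ submissions needs $\tilde\Theta(\sqrt T/\epsilon+1/\epsilon^2)$ labels. The lower bound is due to Hardt and Ullman [5] and Steinke and Ullman [6], and the matching upper bound to Gribelyuk et al. [7]. For a general graph whose longest chain has $h$ commits, these results and resampling [2] place the answer between $\sqrt h$ and $h$ at fixed $\epsilon$. Theorem 1 locates it for each graph.

**Limitations.** On general graphs our bounds can differ by a factor $1/\epsilon$, besides logarithms. The graph must be fixed independently of the test data. In particular, if a branch is selected by comparing signals, all the compared commits count as ancestors. The attacks use high-dimensional features. Our results are asymptotic, and we report no experiments.

## 2 Preliminaries

### 2.1 Commit Graphs and Developers

A *commit graph* is a partially ordered set $(P,\prec)$ with $T\ge2$ elements. We call $u$ an *ancestor* of $v$ if $u\prec v$. Commits are submitted in some fixed order compatible with $\prec$.

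At commit $v$, a developer submits a classifier $H_v$. It may depend on the data distribution $\mathcal D$, on a fixed validation set $D_{val}$, and on the signals returned at the ancestors of $v$. It may not depend on other signals. Thus a single developer gives a chain, fully isolated tenants give disjoint chains, and branching without merging gives a forest.

### 2.2 Meters

Let $\ell$ be the 0-1 loss. As in [1], the interval $[0,1]$ is divided into $m\ge2$ ranges, and a signal names one of them. The signal is *correct* if
$$|\ell(H_v,D_{val})-\ell(H_v,\mathcal D)|$$
lies within $\epsilon$ of that range. This is the end-to-end guarantee of [1, Section 3.4].

A meter receives $D_{val}$, the submitted models, and $n$ independent labeled examples from $\mathcal D$. It may be randomized and may keep state across branches. It is *valid* if, for every distribution, validation set, and developer strategy, all signals are correct with probability at least $1-\delta$.

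Let $n^*(P)$ be the least $n$ for which every finite data domain admits a valid meter that knows $P$. We fix a boundary $\theta\in(0,1)$ between two ranges and assume throughout that
$$\epsilon\le\theta(1-\theta)/6,\qquad \delta\le1/3 .$$
Constants may depend on $\theta$. A tilde hides powers of $\log(T/\epsilon\delta)$.

Our lower bounds apply even when $m=2$, and our meters compute numerical estimates of the loss. The results therefore also hold for numerical answers to statistical queries.

### 2.3 Adaptive Analysis

We use two known results on estimating the means of $s$ adaptively chosen $[0,1]$-valued functions, all within $\epsilon$, with probability at least $1-\delta$.

**Fact 1** ([3]; [4, Sections 3–4]). Empirical means with independent Gaussian noise of suitable variance achieve this with $O(\sqrt s\,\epsilon^{-2}\log(s/\epsilon\delta))$ samples.

**Fact 2** ([7, Theorem 1.2]). On any finite domain, a stateful mechanism achieves this with $\varphi(s)\operatorname{polylog}(2s/\epsilon\delta)$ samples, where
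$$\varphi(s)=\sqrt s/\epsilon+1/\epsilon^2 .$$

**(Baselines)** Suppose the longest chain has $h$ commits and every commit has fewer than $A$ ancestors. At fixed $\epsilon$ and $m$, the counting argument of [1] uses $\tilde O(A)$ labels. A single noisy test set uses $\tilde O(\sqrt A)$, and resampling at each depth uses $\tilde O(h)$.

## 3 Meter Design

### 3.1 Plans

The *load* of a nonempty set $U\subseteq P$ is
$$s(U)=\max_{v\in U}\,|\{u\in U:u\preceq v\}| .$$
A *plan* is a partition of $P$ into classes $U_1,\dots,U_r$. The associated meter gives each class its own test set, sized by Fact 1 for $s(U_j)$ queries. It answers each commit with a noisy estimate from the test set of its class.

**Definition 1.** With both minima taken over all plans,
$$\kappa(P)=\min\sum_j\sqrt{s(U_j)},\qquad \kappa_\epsilon(P)=\min\sum_j\varphi(s(U_j)).$$

These parameters satisfy $\kappa/\epsilon\le\kappa_\epsilon\le2\kappa/\epsilon^2$.

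### 3.2 Example Use Cases

Restricting a plan to a longest chain shows that $\kappa\ge\sqrt h$. For a forest, a single class attains this bound. In the motivating example, the trunk has load $K^2$ and each of the $K$ collections has load 1, so $K\le\kappa\le2K$.

Section 5 treats two further families.

* **Sprints.** There are $r$ successive sprints, each consisting of $w$ isolated branches of $t$ commits. Everything is merged between sprints.
* **Grids.** The commits are $[L]^d$, ordered coordinatewise. For $d=2$, there are $L$ tenants, and at each of $L$ steps every tenant pulls from the preceding tenant.

## 4 The Label Complexity of a Commit Graph

### 4.1 Declared Graphs

**Theorem 1 (Declared Graph).** *For every commit graph $P$,*
$$\Omega\!\left(\frac{\kappa_\epsilon(P)}{\log^{5/2}(T/\epsilon)}\right)\ \le\ n^*(P)\ \le\ O\!\left(\frac{\kappa(P)}{\epsilon^2}\log\frac{T}{\epsilon\delta}\right).$$
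*In particular, $n^*(P)=\tilde\Theta(\kappa(P))$ for fixed $\epsilon$. A plan whose meter uses $\tilde O(n^*(P)/\epsilon)$ labels can be computed in polynomial time.*

The proof is in Appendices A.1–A.5. Its idea is to route, for each dyadic scale $s$, one unit of flow from every commit to its descendants. Each pair carries at most $1/s$, and each commit receives at most one unit.

If much flow cannot be routed, a minimum cut gives a large class of load $O(s)$, which helps the planner. If most flow can be routed, products of the flow matrices average a point's scores over many ancestors, which helps the attacker. A telescoping identity shows that these two outcomes match quantitatively.

**(Comparison to Baseline)** On the motivating example, every baseline uses at least order $K^2$ labels, while $n^*=\tilde\Theta(K)$. Since $\sqrt h\le\kappa\le h$, this quadratic saving over resampling is the largest possible.

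### 4.2 Undeclared Graphs

An *online* meter knows $T$, but learns the ancestors of a commit only when that commit is submitted. It may request labels as it proceeds.

**Theorem 2 (Undeclared Graph).**

*(a) There is an online meter that is valid on every commit graph $P$ and requests $O(\kappa(P)^{3/2}\epsilon^{-2}\log(T/\epsilon\delta))$ labels.*

*(b) Let $K\ge2$ be an integer. An online meter with $n$ labels that is valid on all graphs with $K^4$ commits and $\kappa\le2K$ has*
$$n=\Omega\!\left(\frac{K^{3/2}}{\epsilon\sqrt{\log(K/\epsilon)}}\right).$$

The proof is in Appendix A.6. The meter in (a) assigns a commit to the first class $j$ for which fewer than $j$ of its ancestors lie in classes numbered $j$ or higher. The graphs in (b) are relabelings of the motivating example. They are hard because the meter must answer each group of siblings before learning which one continues the trunk.

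## 5 Optimizations

Fact 2 can save a factor $1/\epsilon$ over Fact 1. It cannot be substituted into an arbitrary plan, because its state could carry information between incomparable commits. The following restriction makes it safe.

Call a plan *ordered* if the class index never decreases along $\prec$. The *teams* of a class are its connected components, where two commits are adjacent when they are comparable.

**Theorem 3 (Ordered Plans).** *If $P$ has an ordered plan whose $j$-th class has teams of size at most $t_j$, then $n^*(P)=\tilde O(\sum_j\varphi(t_j))$.*

**Corollary 1.** *Sprints have $n^*=\tilde\Theta(\min\{r\varphi(t),\varphi(rwt)\})$. For fixed $d\ge2$, the grid $[L]^d$ has*
$$n^*=\tilde\Theta\big(L\epsilon^{-2+2/d}+\epsilon^{-2}\big).$$

Both proofs are in Appendix A.7.

**(Impact on Multitenancy)** The two-dimensional grid needs $\tilde\Theta(\sqrt T/\epsilon+1/\epsilon^2)$ labels, the same as a chain of $T$ commits. Its longest chain has only $2\sqrt T-1$ commits. Regular one-way pulls between neighboring tenants therefore remove the whole benefit of multitenancy, up to logarithms.

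## 6 Related Work

**Structured Adaptivity.** Dwork et al. [2] give upper bounds in terms of the number of rounds of adaptivity. Liu et al. [8] estimate the depth of query dependencies by program analysis, in order to choose a mechanism. Theorem 1 shows that depth determines the label complexity only up to a square. Zrnic and Hardt [9] restrict how an analyst uses past answers, whereas we restrict which answers she sees.

**Fingerprinting.** The correlation scores come from Tardos [10]. Hiding query values with one-time pads and discarding exposed points come from [5, 6], and Lemma 2 adapts that argument to a meter. Our contribution is the choice of tests for a general partial order and its duality with plans. Our flow network is a capacitated version of the one in Fulkerson's proof of Dilworth's theorem [11]. The telescoping identity plays the role of dyadic intervals in continual counting [12].

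## 7 Conclusion

At fixed tolerance, assigning commits to separate noisy test sets is optimal for every declared commit graph, up to logarithms. Withholding the graph raises the worst-case cost from $\kappa$ to $\kappa^{3/2}$. It remains open whether $\tilde O(\kappa_\epsilon)$ labels suffice for all graphs as $\epsilon\to0$.

## A Proofs

### A.1 Validity of Plans

Give class $U_j$ an independent test set sized by Fact 1 for $s(U_j)$ queries and failure probability $\delta/T$. If $a_v$ is the noisy estimate at $v$, report the range containing $\min\{1,|\ell(H_v,D_{val})-a_v|\}$.

Fix $v\in U_j$. The meter keeps no state, so only the commits $u\preceq v$ affect the signal at $v$. An analyst can simulate these commits, generating the other test sets herself, with at most $s(U_j)$ queries to test set $j$. Hence the signal at $v$ is incorrect with probability at most $\delta/T$. A union bound proves the upper bound in Theorem 1. ∎

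### A.2 Flows and the Planner

Let $J=\lceil\log_2T\rceil$ and $s_j=2^j/\epsilon^2$ for $0\le j\le J$. Fix a nonempty $Q\subseteq P$ of size $q$. Let $M_j$ have maximum total mass among the $Q\times Q$ matrices with

* entries in $[0,1/s_j]$,
* $M_j(u,v)=0$ unless $u\prec v$, and
* all row and column sums at most 1.

Define
$$\Delta_j=q-\sum_{u,v}M_j(u,v),\qquad \Lambda(Q)=\max_j\frac{\Delta_j}{\sqrt{s_j}},\qquad \rho=\max_{\emptyset\ne Q\subseteq P}\frac{|Q|}{\epsilon\Lambda(Q)} .$$
Since $s_J\ge q$, the mass of $M_J$ is at most $\binom q2/s_J\le q/2$. Thus $\Delta_J\ge q/2$ and $\Lambda(Q)>0$.

**Lemma 1.** *A plan with $\sum_j\varphi(s(U_j))\le6(1+\ln T)\rho$ can be found in polynomial time.*

*Proof.* Given $Q$, choose $j$ attaining $\Lambda(Q)$. Let $e(X,Y)$ count the pairs $u\prec v$ in $X\times Y$. The matrix $M_j$ is a maximum flow in a bipartite network. A minimum cut therefore gives $X,Y\subseteq Q$ with
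$$q-\Delta_j=(q-|X|)+(q-|Y|)+e(X,Y)/s_j .$$
Put $W=X\cap Y$. Since $|X|+|Y|\le q+|W|$,
$$|W|-e(W,W)/s_j\ge\Delta_j>0 .$$
Let $U$ consist of the elements of $W$ with fewer than $2s_j$ ancestors in $W$. By Markov's inequality, $|U|\ge|W|/2\ge\Delta_j/2$. Also $s(U)\le3s_j$. Using $1/\epsilon\le\sqrt{s_j}$, we get
$$\varphi(s(U))\le\frac{3\sqrt{s_j}}{\epsilon}\le\frac{6|U|}{\epsilon\Lambda(Q)}\le6\rho\,\frac{|U|}{|Q|}.$$
Start with $Q=P$ and repeatedly remove such a class $U$. The fractions $|U|/|Q|$ sum to at most $1+\frac12+\dots+\frac1T\le1+\ln T$. ∎

### A.3 Fingerprinting a Meter

Call a random vector in $\mathbb R^Q$ *fair* if its coordinates are independent, centered, and each confined to an interval of length 1.

A *rule* maps $x\in\mathbb R^Q$ to $\chi\in\{0,1\}^Q$, with $\chi(v)$ depending only on $(x(u))_{u\prec v}$. The value $\chi(v)=0$ will mean that a data point with scores $x$ is discarded at $v$. A rule is *sound* if $\Pr[\chi\ne\mathbf 1]\le\epsilon/2$ for every fair $x$.

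**(The Attack)** Fix a sound rule and a large integer $N$. Draw independent uniform pads $k_1,\dots,k_N\in\{0,1\}^Q$. Let $\mathcal D$ be uniform on the feature vectors $(i,k_i)$, all with label 0. The validation set consists of a separate dummy point that every model classifies correctly.

For each $u\in Q$, independently draw $p_u$ from $[\theta-3\epsilon,\theta+3\epsilon]$ with density proportional to $1/(p(1-p))$. Then draw independent bits $c_i(u)\sim\mathrm{Bernoulli}(p_u)$ for $i\in[N]$.

Let $b_u=1$ if the range returned at $u$ lies above $\theta$, and $b_u=-1$ otherwise. Define
$$y_i(u)=c_i(u)-p_u,\qquad x_i(u)=b_u\,y_i(u),$$
and let $\chi_i$ be the rule applied to the score vector $x_i$. At $u\in Q$, submit the truth table of
$$H_u(i,k)=k(u)\oplus k_i(u)\oplus\big(\chi_i(u)c_i(u)\big).$$
Its loss on $(i,k_i)$ is $\chi_i(u)c_i(u)$. Outside $Q$, submit the constant 0.

Every fixing of these random choices is a legal developer strategy. Validity therefore also holds on average over them. Let $S$ be the set of indices occurring in the test set, so $|S|\le n$. Put $\gamma=\theta(1-\theta)/24$.

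**Lemma 2.** *If $N$ is sufficiently large in terms of $n$ and $\epsilon$, then for every valid meter and every $u\in Q$,*
$$\mathbb E\sum_{i\in S}\chi_i(u)x_i(u)\ge\gamma/\epsilon .$$

*Proof.* The model $H_u$ is determined by the masked bits $k_i(u)\oplus(\chi_i(u)c_i(u))$. For $i\notin S$, the pad bit $k_i(u)$ enters the interaction only here. Replacing these masked bits by fresh uniform bits therefore preserves the joint law of $S,p,c$ and the signals. We work in this modified experiment.

Given $(S,p,b)$, the vectors $x_i$ with $i\notin S$ are independent and fair. By soundness, the corresponding losses have means in $[p_u-\epsilon/2,p_u]$. For large $N$, Chebyshev's inequality gives $|\ell(H_u,\mathcal D)-p_u|\le\epsilon$ with probability at least $23/24$, whatever the values of $p$.

Let $F(a)=\mathbb E\,b_u$ when $p_u$ is fixed to $a$. If $a=\theta+3\epsilon$, the preceding event gives a loss of at least $\theta+2\epsilon$, and a correct signal then has $b_u=1$. So $\Pr[b_u=-1]\le\frac13+\frac1{24}=\frac38$ and $F(\theta+3\epsilon)\ge\frac14$. Symmetrically, $F(\theta-3\epsilon)\le-\frac14$.

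The signal at $u$ depends on $p_u$ only through the bits $c_i(u)$ with $i\in S$ and $\chi_i(u)=1$. This set of indices is determined before commit $u$. Differentiating the Bernoulli likelihood gives
$$a(1-a)F'(a)=\mathbb E\Big[\sum_{i\in S}\chi_i(u)x_i(u)\ \Big|\ p_u=a\Big].$$
Integrating against the density of $p_u$, the expectation in the lemma equals
$$\big(F(\theta+3\epsilon)-F(\theta-3\epsilon)\big)\Big/\int_{\theta-3\epsilon}^{\theta+3\epsilon}\frac{da}{a(1-a)} .$$
The numerator is at least $1/2$. On this interval $a(1-a)\ge\theta(1-\theta)/2$, so the denominator is at most $12\epsilon/(\theta(1-\theta))$. ∎

### A.4 Local Tests

Fix $Q$ and write $\Lambda=\Lambda(Q)$. Define
$$A_j=M_0M_1\cdots M_j,\qquad R(z,v)=\max_{0\le j\le J}\sqrt{s_j}\,\big|(A_j^\top z)(v)\big| .$$
Column $v$ of $A_j$ is supported on the ancestors of $v$, so $R(z,v)$ can be evaluated at $v$. Its entries sum to at most 1. They are also at most $1/s_j$, because the factors before $M_j$ have row sums at most 1. The squared norm of the column is thus at most $1/s_j$.

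Put $\beta=\sqrt{\ln(4T(J+1)/\epsilon)}$. For fair $z$, Hoeffding's inequality and the sub-Gaussian maximal inequality give
$$\Pr[\max_vR(z,v)>\beta]\le\epsilon/2,\qquad \mathbb E\max_vR(z,v)\le\beta. \tag{1}$$

A *down-set* is a subset of $Q$ that contains all ancestors in $Q$ of its members.

**Lemma 3.** *For every down-set $D$ and every $j$,*
$$0\le M_j\mathbf 1_D\le\mathbf 1_D,\qquad \|\mathbf 1_D-M_j\mathbf 1_D\|_1\le\Delta_j. \tag{2}$$
*Moreover, for every $z\in\mathbb R^Q$, with an empty maximum read as 0,*
$$|\langle z,M_0\mathbf 1_D\rangle|\le2(J+1)\Lambda\max_{v\in D}R(z,v). \tag{3}$$

*Proof.* If $(M_j\mathbf 1_D)(u)>0$, then $u$ has a descendant in $D$, so $u\in D$. Together with the bound on row sums, this proves the first claim. The norm in (2) then equals
$$\sum_{v\in D}\Big(1-\sum_uM_j(u,v)\Big)\le\Delta_j .$$

For (3), set $M_{J+1}=0$ and $g_j=\mathbf 1_D-M_{j+1}\mathbf 1_D$. Each $g_j$ is nonnegative and supported on $D$. Also $\|g_j\|_1\le2\Lambda\sqrt{s_j}$: for $j<J$ this follows from (2), and for $j=J$ from $q\le2\Delta_J$. Telescoping gives
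$$M_0\mathbf 1_D=\sum_{j=0}^JA_jg_j .$$
Each term satisfies $|\langle A_j^\top z,g_j\rangle|\le2\Lambda\max_{v\in D}R(z,v)$. ∎

The matrices $M_j^\top$ have the same properties for the reversed order. Hence (1)–(3) also hold for them and for complements of down-sets, with $R$ defined accordingly.

### A.5 Proof of the Lower Bound in Theorem 1

Choose $Q$ attaining $\rho$. Use the rule
$$\chi(v)=1\iff R(x,u)\le\beta\ \text{ for all }u\in Q\text{ with }u\preceq v .$$
It is sound by (1), and $\chi$ is always the indicator of a down-set. Lemma 2 gives
$$\gamma q/\epsilon\le\mathbb E\sum_{i\in S}\langle x_i,\chi_i\rangle. \tag{4}$$

Put $B=2(J+1)\Lambda\beta$ and $\psi_i=\mathbf 1-M_0^\top(\mathbf 1-\chi_i)$. By (2) in both orders,
$$0\le M_0\chi_i\le\chi_i\le\psi_i\le\mathbf 1 ,$$
and each of $\chi_i-M_0\chi_i$ and $\psi_i-\chi_i$ has $\ell_1$ norm at most $\Delta_0$. We bound the right side of (4) using
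$$\chi_i=M_0\chi_i-(\psi_i-\chi_i)+(\psi_i-M_0\chi_i).$$

**I. The first term.** By (3) and the definition of the rule,
$$\sum_{i\in S}\langle x_i,M_0\chi_i\rangle\le nB .$$

**II. The second term.** The coefficients $f_i(u)=\psi_i(u)-\chi_i(u)\in[0,1]$ are determined before commit $u$. Given the past and $p_u$, the $y_i(u)$ are independent and centered, with variance at most $1/4$. Since $|b_u|=1$, Cauchy–Schwarz gives
$$\mathbb E\Big|\sum_{i\in S}\langle x_i,f_i\rangle\Big|\le\frac12\sum_{u\in Q}\Big(\mathbb E\sum_{i\in S}f_i(u)\Big)^{1/2}\le\frac12\sqrt{qn\Delta_0}.$$

**III. The third term.** These coefficients can depend on later signals, so we bound the term uniformly. For a down-set $D$ and a sign vector $\sigma\in\{\pm1\}^Q$, define
$$h_D=\mathbf 1-M_0^\top\mathbf 1_{Q\setminus D}-M_0\mathbf 1_D,\qquad G_\sigma=\sum_{i\in S}\max_D\langle\sigma\circ y_i,h_D\rangle ,$$
where $\circ$ is the coordinatewise product. The third term is at most $G_b\le\max_\sigma G_\sigma$.

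Condition on $S$ and $p$. For fixed $\sigma$, each $\sigma\circ y_i$ is fair, and its inner product with $\mathbf 1$ has mean zero. Applying (1) and (3) in both orders gives $\mathbb E\,G_\sigma\le2nB$.

Since $\|h_D\|_2^2\le\|h_D\|_1\le2\Delta_0$, the function $G_\sigma$ is convex and $\lambda$-Lipschitz in the bits $c_i(u)$, where $\lambda=\sqrt{2n\Delta_0}$. A convex $\lambda$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\lambda t$ with probability at most $e^{-t^2/2}$ [13, Theorem 6.10]. A union bound over $\sigma$ and integration yield
$$\mathbb E\max_\sigma G_\sigma\le2nB+\lambda\big(\sqrt{2q\ln2}+\sqrt{\pi/2}\big)\le2nB+\tfrac72\sqrt{qn\Delta_0}.$$

**IV. Conclusion.** Substituting in (4) and using $\Delta_0\le\Lambda/\epsilon$,
$$\gamma q/\epsilon\le3nB+4\sqrt{qn\Lambda/\epsilon}.$$
One of the two summands is at least half the left side. In either case,
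$$n\ge\frac{\gamma^2}{64(J+1)\beta}\cdot\frac{q}{\epsilon\Lambda}=\frac{\gamma^2\rho}{64(J+1)\beta}.$$
Lemma 1 gives $\rho\ge\kappa_\epsilon/(6(1+\ln T))$, which proves the lower bound. By A.1, the plan of Lemma 1 uses $\tilde O(\rho/\epsilon)=\tilde O(n^*/\epsilon)$ labels. This completes the proof of Theorem 1. ∎

### A.6 Proof of Theorem 2

**I. The online meter.** Assign $v$ to class
$$j(v)=\min\big\{j\ge1:\ |\{u\prec v:j(u)\ge j\}|<j\big\}.$$
Class $j$ has load at most $j$. When it is first used, request a test set sized for $j$ queries. Validity follows from A.1. With $k=\lceil\kappa(P)\rceil$, it suffices to show that $j(v)\le7k$, since $\sum_{j\le7k}\sqrt j=O(k^{3/2})$.

Take a plan attaining $\kappa$. Split each class $U$ into $\lceil s(U)/k\rceil$ parts: in submission order, put each commit in a part containing fewer than $k$ of its ancestors. Such a part exists by the pigeonhole principle. The total number of parts is at most
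$$\sum_U\big(s(U)/k+1\big)\le\kappa^2/k+\kappa\le2k .$$

Let $a_V(v)$ count the ancestors of $v$ in part $V$, and put
$$\Phi(v)=\sum_V\min\{a_V(v),3k\}\le6k^2 .$$
Every summand is nondecreasing along $\prec$. We claim that any set $W$ of $k$ ancestors of $v$ contains some $u$ with $\Phi(v)\ge\Phi(u)+k$. Let $u_0$ be minimal in $W$.

* Suppose some part $V$ meeting $W$ has $a_V(u_0)>2k$. Take $u\in V\cap W$. Then $a_V(u)<k$ and $a_V(v)>2k$, so this summand increases by at least $k$ from $u$ to $v$.
* Otherwise, take $u=u_0$. No element of $W$ is an ancestor of $u_0$, so the summand of each part $V$ increases by at least $|V\cap W|$. These increases total $k$.

If $j(v)\ge k+i$ with $i\ge1$, then $v$ has at least $k$ ancestors $u$ with $j(u)\ge k+i-1$. The claim and induction on $i$ give $\Phi(v)\ge ik$. Hence $i\le6k$, as required.

**II. The hard graphs.** There are $K$ phases, each with $K$ levels, and each level has $K^2$ commits. In each level, independently choose one uniformly random *trunk* commit. The ancestors of a commit are all commits of earlier phases and the trunk commits at earlier levels of its own phase. Commits are submitted level by level, in an order independent of these choices.

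The trunk has load $K^2$, and the other commits of each phase are pairwise incomparable. So $\kappa\le2K$.

**III. The rule.** Put $\beta=\sqrt{\ln(2K/\epsilon)}$. Given scores $x$, let $x^*_t$ be the trunk score and $\bar x_t$ the average score at level $t$. The rule takes a common value $\chi_t$ on level $t$. This value is 1 except as follows.

* Once the sum of the trunk scores in the current phase exceeds $\beta\sqrt K$, it is 0 for the remaining levels of that phase.
* Once a phase $f$ ends with $Z_f:=\sum_{t\in f}\chi_t\bar x_t>\beta/\sqrt K$, it is 0 in all later phases.

The coefficients of $\sum_{t\in f}\bar x_t$ have squared norm $1/K$. For fair $x$, Hoeffding's inequality therefore bounds the probability of any zero by $(K^2+K)e^{-2\beta^2}\le\epsilon/2$. The rule is sound.

**IV. The use of one point.** Run the attack with $Q=P$, condition on $S$, and fix $i\in S$. At most one phase has $Z_f>\beta/\sqrt K$, so
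$$\sum_fZ_f\le\beta\sqrt K+\max_fZ_f^+ .$$
The first clause of the rule gives
$$Z_f\le\beta\sqrt K+1+E_f,\qquad\text{where } E_f=\sum_{t\in f}\chi_t(\bar x_t-x_t^*).$$
The trunk choice at level $t$ is independent of $S$, of the earlier choices, and of all scores up to and including that level. Thus $E_f$ is a sum of $K$ martingale differences, each conditionally confined to an interval of length 2. Hoeffding's lemma gives $\mathbb E\max_fE_f^+\le\sqrt{2K\ln(K+1)}$. Altogether, $\mathbb E\sum_fZ_f\le5\beta\sqrt K$.

Now apply Lemma 2 to each graph. Average within each level, sum over the $K^2$ levels, and average over the graphs. We obtain $\gamma K^2/\epsilon\le5n\beta\sqrt K$, which proves (b). ∎

### A.7 Proofs of Theorem 3 and Corollary 1

**Ordered plans.** Give each class an independent test set. On it, run a separate copy of the mechanism of Fact 2 for each team, with failure probability $\delta/T$.

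The classes before $U_j$ form a down-set, and their mechanisms see no later class. Their signals are therefore independent of test set $j$. A team in $U_j$ chooses its queries from these signals and its own earlier answers. Fact 2 applies to each team, and a union bound over at most $T$ teams proves Theorem 3. ∎

**Sprints.** For the upper bound, use either one class per sprint or a single class.

For the lower bound, consider a class $U$ of load $s$. It has at most $w\min\{s,t\}$ commits in the last sprint it meets, and fewer than $s$ in earlier sprints. Both $\varphi(s)$ and $s/\varphi(s)$ are increasing. With $T=rwt$, this gives
$$\frac{|U|}{T}\le\varphi(s)\Big(\frac1{r\varphi(t)}+\frac1{\varphi(T)}\Big).$$
Summing over a plan yields $\kappa_\epsilon\ge\frac12\min\{r\varphi(t),\varphi(T)\}$, and Theorem 1 applies.

**Grids.** For the upper bound, tile $[L]^d$ by cubes of side $a=\lceil\epsilon^{-2/d}\rceil$, truncated at the boundary. Group the cubes by the sum of their block coordinates. Distinct cubes in one group are incomparable. This is an ordered plan with $O(L/a+1)$ classes and teams of size $O(\epsilon^{-2})$, so Theorem 3 gives the upper bound.

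For the lower bound, let $U$ have load $s$, and tile by cubes of side $a=\lceil s^{1/d}\rceil\le L$. The cubes form $O((L/a)^{d-1})$ lines in direction $(1,\dots,1)$. Along a line, every point of an earlier cube precedes every point of a later cube. The last cube on a line that meets $U$ contains at most $a^d$ points of $U$, and the earlier cubes together contain fewer than $s$. Hence $|U|=O(L^{d-1}s^{1/d})$.

Every plan therefore has $\sum_js(U_j)^{1/d}=\Omega(L)$. For $d\ge2$,
$$\varphi(s)=\epsilon^{-2}\big((\epsilon^2s)^{1/2}+1\big)\ge\epsilon^{-2}(\epsilon^2s)^{1/d}.$$
Thus $\kappa_\epsilon=\Omega(L\epsilon^{-2+2/d})$. Since also $\kappa_\epsilon\ge\epsilon^{-2}$, Theorem 1 completes the proof. ∎
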